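# Superlinear Quantum Lower Bounds for Stochastic Convex Optimization with Applications to Logarithmic Regret Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhang minimize a convex function on $\mathbb R^n$ to error $\epsilon$ with $\tilde O(n^5/\epsilon)$ superposition queries to a noisy evaluation oracle, and deduce a bandit algorithm with regret $\tilde O(n^5\log^2T)$. We show that neither dependence on $n$ can be made linear. For an explicit unitary oracle with standard Gaussian noise, large $n$, and $\epsilon\le1/\mathrm{polylog}(n)$, minimizing a 1-Lipschitz convex function on the unit ball requires $\tilde\Omega(\min\{n^{5/4}/\epsilon,\ n/\epsilon^{5/3}\})$ quantum queries. Linear functions need only $\tilde O(n/\epsilon)$. For $T\ge n^2$, the regret is $\Omega(n^{5/4}\log T/\log^5n)$, even though this bandit model does not charge for the points queried. The proof surrounds a chain of hidden vectors with walls at logarithmically many radii, and uses analyticity to bound how fast a quantum algorithm learns through them.

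## 1 Introduction

With exact function values, a quantum computer minimizes a convex function in $n$ dimensions using $\tilde O(n)$ queries [vAGGdW20, CCLW20]. With noisy values, the right dependence on the dimension is unknown. In this paper we show that it is superlinear.

Let $\mathcal B\subset\mathbb R^n$ be the Euclidean unit ball and let $f\colon\mathcal B\to[0,1]$ be convex. The *quantum stochastic evaluation oracle* of Li and Zhang [LZ22] prepares a noisy value of $f$ from a fixed initial state $|{\perp}\rangle$:

$$O_f|x\rangle|{\perp}\rangle=|x\rangle\int_{\mathbb R}\sqrt{g_x(\xi)}\,|f(x)+\xi\rangle\,\mathrm d\xi .\tag{1}$$

Here $g_x$ is a sub-Gaussian density, and $x$ may be in superposition. An algorithm must work for every unitary satisfying (1), so a lower bound may fix one. We use standard Gaussian noise and the unitary given in Section 2.1.

In the bandit problem of [LZ22], a learner makes one query in each of $T$ rounds and then announces a guess $x_t\in\mathcal B$. Its regret is

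$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big(f(x_t)-\min_{\mathcal B}f\Big).$$

Li and Zhang achieve error $\epsilon$ with $\tilde O(n^5/\epsilon)$ queries, and regret $\tilde O(n^5\log^2T)$. They ask whether the factor $n^5$ can be reduced. Chakrabarti et al. [CHW+25] later used $\tilde O(n^3/\epsilon^5)$ queries for unconstrained Lipschitz problems. For *linear* $f$, gradient estimation [Jor05, GAW19] with values averaged to accuracy about $\epsilon/n$ uses only $\tilde O(n/\epsilon)$ queries. It is natural to ask whether this rate extends to all convex functions.

**Contributions.** We show that it does not. Throughout, $\ell=\lceil\log_2n\rceil$, and $n$ exceeds an absolute constant.

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. For every $0<\epsilon\le\ell^{-5}$ there is a distribution over 1-Lipschitz convex functions $f\colon\mathcal B\to[0,1]$ on which any quantum algorithm making at most*

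$$\frac c{\ell^4}\,\min\Big\{\frac{n^{5/4}}{\epsilon},\ \frac n{\epsilon^{5/3}}\Big\}$$

*queries to the oracle of Section 2.1 finds an $\epsilon$-minimizer with probability at most $e^{-\Omega(\ell^2)}$.*

Thus a bound $\tilde O(n^a/\epsilon)$ requires $a\ge5/4$. As far as we know, no lower bound superlinear in $n$ was known for this oracle. The recent quantum lower bounds of Childs [Chi26] and Augustino et al. [ACF+26] concern exact oracles and are nearly linear in $n$. The closest result is classical: Rajaraman and Han [RH26] prove that $\Omega(\min\{n^{5/2}/\epsilon^2,\ n^2/\epsilon^4\})$ noisy evaluations are necessary. They mask a quadratic by a hidden tube and analyze the posterior given the observations, an analysis that does not cover coherent queries.

Our construction starts from Nemirovski's chain of $k$ hidden linear functions [Nem94] and the idea of Bubeck et al. [BJL+19] of shielding it with a *wall*. Garg et al. [GKNS21a, GKNS21b] applied the hybrid argument [BBBV97] to such chains and to smoothed versions of them. Those arguments charge one round or one query for each hidden vector. We charge about $n/(\epsilon\sqrt k)$ queries for each, with $k$ up to about $\sqrt n$.

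Informally, our wall exposes the next linear function only within distance about $k^{-3/4}$ of the span of the vectors already found, where its signal is weak. For $k$ near $\sqrt n$, a wall this close that hid each future vector separately would also exclude the minimizer. We therefore use one wall for each radius, let the inner walls leak information about blocks of future vectors, and bound the rate of the leak. See Section 3.

Our second result concerns regret.

**Theorem 2.** *For every quantum learner using the oracle of Section 2.1 and every $T\ge n^2$, there is a 1-Lipschitz convex $f\colon\mathcal B\to[0,1]$ with*

$$\mathcal R_T=\Omega\big(n^{5/4}\log T/\ell^5\big).$$

*For every $T\ge n\ell^2$, there is such an $f$ with $\mathcal R_T=\Omega(\min\{n^{3/5}T^{2/5},\ n^{5/4}\}/\ell^4)$.*

So the regret must grow at least logarithmically in $T$, with a superlinear coefficient. Liu, Li and Lui [LLL26a, LLL26b] prove logarithmic lower bounds in a different model, including $\Omega(n^{3/2}\log(1+T/n^{3/2}))$ for linear bandits. There each query is made at a classically chosen action and is charged that action's regret. The model of [LZ22] has neither restriction, so those bounds do not transfer. We prove Theorem 2 in Section 4 by nesting independent hard functions.

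**Open questions.** We do not show that our bounds are tight.

- What is the smallest $a\in[5/4,5]$ for which $\tilde O(n^a/\epsilon)$ queries suffice?
- Is $n/\epsilon^{5/3}$ the right rate when $n$ is much larger than $1/\epsilon$?

## 2 Preliminaries

Vector norms are Euclidean. A quantity is *negligible* if it is at most $e^{-\Omega(\ell^2)}$. All implied constants are absolute.

### 2.1 The query model

Call a real-valued or unitary-valued function on $\mathbb R$ *$\mu$-regular* if it extends holomorphically to the strip $|\operatorname{Im}z|<1$ with derivative of norm at most $\mu$.

The value register is $\mathbb C|{\perp}\rangle\oplus L^2(\mathbb R)$. Let $\phi_z(y)=(2\pi)^{-1/4}e^{-(y-z)^2/4}$ and $|\chi_z\rangle=|{\perp}\rangle-|\phi_z\rangle$. Our oracle is

$$O_f=\sum_x|x\rangle\langle x|\otimes\mathsf O(f(x)),\qquad\mathsf O(z)=I-|\chi_z\rangle\langle\chi_{\bar z}| .$$

For real $z$, the reflection $\mathsf O(z)$ exchanges $|{\perp}\rangle$ and $|\phi_z\rangle$. So $O_f$ satisfies (1) and is its own inverse. The map $\mathsf O$ is entire and $\|\phi_z\|=e^{(\operatorname{Im}z)^2/4}$. By Cauchy's estimate, $\mathsf O$ is $C_0$-regular for an absolute constant $C_0\ge1$. We use nothing else about it, so the proofs also cover controlled queries and the phase oracle $e^{\mathrm if(x)}$.

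Some choice of unitary is necessary, because one that translates the value register by $f(x)$ reveals exact values. In [LZ22] the oracle is written with an additional offset in the value register, but is used only for the state preparation (1).

The query register is indexed by any countable subset of $\mathbb R^n$ that the algorithm chooses. Our functions are defined on all of $\mathbb R^n$, and queries outside $\mathcal B$ are allowed. We defer all measurements and read the output from the query register.

### 2.2 Smoothing and soft maxima

**Fact 2.1.**

(a) *The convolution of an $L$-Lipschitz function on $\mathbb R$ with a Gaussian density of variance at least 1 is $2L$-regular.*

(b) *If real functions $\varphi_s$ are $\mu$-regular with $\mu\le1$, then $\ln\sum_se^{\varphi_s}$ is $2\mu$-regular. This holds for finite sums and for integrals of a continuous family over a compact interval.*

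*Proof.* For (a), moving into the strip multiplies the modulus of the Gaussian density by at most $e^{1/2}$. For (b), $|\operatorname{Im}\varphi_s|<1$ on the strip, so $\operatorname{Re}e^{\varphi_s}\ge\frac12|e^{\varphi_s}|$. Hence the logarithm is holomorphic, and $|\sum\varphi_s'e^{\varphi_s}|\le2\mu|\sum e^{\varphi_s}|$. ∎

We also use Prékopa's theorem [Pré73]: if $W(x,s)$ is jointly convex and $I$ is an interval, then $-\ln\int_Ie^{-W(x,s)}\,\mathrm ds$ is convex in $x$.

## 3 Quantum Lower Bound for Stochastic Convex Optimization

We first state a general limit on how fast an algorithm becomes correlated with one hidden vector. Put $\theta_0=\ell^3/\sqrt n$.

**Theorem 3 (Learning one vector).** *Let $v$ be uniform on the unit sphere of a subspace $E\subseteq\mathbb R^n$ of dimension $d\ge n/2$. Consider a circuit that alternates unitaries independent of $v$ with queries*

$$\sum_x|x\rangle\langle x|\otimes U_{t,x}\big(\sqrt n\langle v,u_{t,x}\rangle\big),\qquad t=1,2,\dots,$$

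*where each $U_{t,x}$ is unitary-valued and $\mu_t$-regular. Let $u_{t,x}$ and $u_x$ be fixed vectors in $E$ of norm at most 1. If $\vartheta\in[\theta_0,1]$ and $\sum_t\mu_t\le\vartheta\sqrt n/200$, then the output $x$ satisfies $|\langle v,u_x\rangle|>\vartheta$ with negligible probability.*

The proof is in Appendix A.

**Parameters.** Let $k$ be a power of two with $\ell^2\le k\le\sqrt n/\ell^4$, and set

$$\lambda=\ell^2,\qquad\theta=\frac1{4\ell k^{3/4}},\qquad\delta=\ell^2\theta,\qquad\eta=\frac1{20\ell},\qquad s_0=\frac{\eta\delta}2,$$

$$\Gamma=4k\lambda,\qquad\beta=\Gamma\sqrt k,\qquad A=\Gamma/s_0=160\,\Gamma k^{3/4},\qquad\Lambda=A\ell^2 .$$

Then

$$\beta\theta\delta=\lambda/4,\qquad A\delta=40\ell\Gamma,\qquad\theta_0\le\theta,\qquad k\theta_0\le1/\ell,\qquad\Lambda\le n.\tag{2}$$

Let $r_i=2^i\delta$ for $0\le i\le p$, where $p$ is the least index with $r_p\ge5$. Then $p+3\le\ell$.

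**The hard function.** Let $V=(v_1,\dots,v_k)$ be a uniformly random $n\times k$ matrix with orthonormal columns. Write $x^\perp=x-VV^\top x$ and $x^*=k^{-1/2}\sum_av_a$. For a dyadic interval $J\subseteq[k]$, let $e_J=\mathbf 1_J/\sqrt{|J|}\in\mathbb R^k$ and $v_J=Ve_J$. The construction has three levels.

*Low level: polytopes.* Let $b_i\ge1$ be the least power of two with $2\theta_0\sqrt{k/b_i}\le\eta r_i/8$. Since $2\theta_0\le\eta\delta/8$, we have $b_i\le k$. Let $\tau_i=\max\{2\theta_0,\ \eta r_i/(8\sqrt k)\}$. Then

$$\tau_i\sqrt{k/b_i}\le\frac{\eta r_i}8,\qquad\text{and}\qquad b_i>1\ \Longrightarrow\ \tau_i=2\theta_0,\ \ b_i\le\frac{512\,\theta_0^2k}{\eta^2r_i^2}.\tag{3}$$

Define

$$Y_i=\{y\in\mathbb R^k:\ |\langle y,e_J\rangle|\le\tau_i\text{ for all dyadic }J\text{ with }|J|\le b_i\}.$$

These sets increase with $i$, and they lie in the unit ball because $\tau_i\sqrt k\le1$. Put

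$$\Delta_i(c)=\operatorname{dist}(c,Y_i)^2,\qquad H_i(c)=\|c\|^2-\Delta_i(c)=\max_{y\in Y_i}\big(2\langle y,c\rangle-\|y\|^2\big)\ge0.$$

*Middle level: walls.* With $\xi\sim\mathcal N(0,I_k/n)$ and $s>0$, define

$$W_i(x,s)=\frac s8+\frac{\|x^\perp\|^2}s+s\,\mathbb E\,H_i\Big(\frac{V^\top x}s+\xi\Big).\tag{4}$$

Equivalently,

$$W_i(x,s)=\Big(\frac18+\frac kn\Big)s+\frac{\|x\|^2}s-s\,\mathbb E\,\Delta_i\Big(\frac{V^\top x}s+\xi\Big).\tag{5}$$

The $i$-th wall is a soft minimum over $s$:

$$h_i(x)=-\ln\int_{s_0}^\infty\exp\Big(-A(i+1)\big(W_i(x,s)-\eta r_i\big)\Big)\,\mathrm ds.\tag{6}$$

*High level: the chain.* Let $g_0(x)=\Lambda(\|x\|-2)$, and let $g_a(x)=-\beta\langle v_a,x\rangle-a\lambda$ for $a\in[k]$. The hard function is

$$F(x)=\ln\Big(\sum_{a=0}^ke^{g_a(x)}+\sum_{i=0}^pe^{h_i(x)}\Big).$$

**Lemma 1.** *$F$ is convex and $\Lambda$-Lipschitz, with $-\lambda\le F(0)\le0$ and $F(x^*)\le-3.5k\lambda$. Moreover $F\ge g_0$ everywhere, and $F(x)\le g_0(x)+e^{-\lambda}$ when $\|x\|\ge5$.*

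The proof is in Appendix B.

**Stages.** For $j\in[k]$, let $\rho_j(x)$ be the distance from $x$ to $\operatorname{span}(v_1,\dots,v_{j-1})$. Let $\mathcal D_j$ consist of $\{j\}$ and all dyadic intervals inside $\{j+1,\dots,k\}$. Call $x$ *$j$-typical* if

$$|\langle v_j,x\rangle|\le\theta\rho_j(x)\qquad\text{and}\qquad|\langle v_J,x\rangle|\le\theta_0\rho_j(x)\ \text{ for all other }J\in\mathcal D_j .$$

The next lemma, proved in Appendix C, approximates $F$ on typical points by a function that depends weakly on every $v_J$ with $J\in\mathcal D_j$.

**Lemma 2 (Truncation).** *For each $j\in[k]$ there is a function $F_j$ on $\{\|x\|\le5\}$, determined by $V$, with the following properties.*

(a) *$|F-F_j|\le n^{O(1)}$. If $x$ is $j$-typical, then $|F(x)-F_j(x)|$ is negligible and $F(x)\ge-2k\lambda$.*

(b) *Let $J\in\mathcal D_j$. Fix $x$ and $V'=V(I-e_Je_J^\top)$, which determine $\rho_j(x)$. Write $\langle v_J,x\rangle=\rho_j(x)z/\sqrt n$. Then $F_j(x)=\Phi(z)$ for a $\mu_j(J)$-regular function $\Phi$ that does not depend on $v_J$. The numbers $\mu_j(J)\le1$ do not depend on $x$ or $V$, and*

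$$\mu_j(\{j\})\le\frac\lambda{2\theta\sqrt n},\qquad\sum_{j<\min J}\mu_j(J)\le\frac{\lambda\theta_0}{2\theta^2\sqrt n}\quad\text{for every dyadic }J.\tag{7}$$

We state the lower bound so that it tolerates changes to $F$ near its minimum and far from the origin. Section 4 needs this freedom. Let

$$Q=\frac{n\sqrt k}{6400\,C_0\,\ell^2}.$$

**Proposition 1.** *Fix $\alpha\in(0,1]$, a number $\bar f$, and a function $f_{\rm out}$. Let $f\colon\mathbb R^n\to\mathbb R$ be a random function, jointly distributed with $V$, such that:*

(i) *for $\|x\|\le5$, we have $|f(x)-\bar f-\alpha F(x)|\le\alpha n^2$, and $f(x)=\bar f+\alpha F(x)$ whenever $F(x)\ge-2k\lambda$;*

(ii) *for $\|x\|>5$, we have $|f(x)-f_{\rm out}(x)|\le\alpha e^{-\lambda}$.*

*Then an algorithm making at most $Q/(\alpha k\lambda)$ queries to $O_f$ outputs a point with $F(x)<-2k\lambda$ with negligible probability.*

*Proof.* Let $N=\lfloor\theta^2n/(200C_0\alpha\lambda)\rfloor$. Since $\theta^2n\ge\ell^6$, rounding loses at most a factor 2, and so $kN\ge Q/(\alpha k\lambda)$. Pad the algorithm to $k$ stages of $N$ queries each. In the *truncated run*, stage $j$ uses the oracle for the function equal to $\bar f+\alpha F_j$ on $\|x\|\le5$ and to $f_{\rm out}$ elsewhere.

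We claim that at any moment of stage $j$ of the truncated run, measuring the query register gives a $j$-typical point except with negligible probability over $V$ and the measurement.

Fix $J\in\mathcal D_j$ and condition on $V'=V(I-e_Je_J^\top)$. Then $v_J$ is uniform on the unit sphere of $E=(\operatorname{range}V')^\perp$, which has dimension $n-k+1$. For every $j'\le j$ we have $J\in\mathcal D_{j'}$, and $E$ is orthogonal to $v_1,\dots,v_{j'-1}$. So the projection of $x$ onto $E$ equals $\rho_{j'}(x)u$ for a fixed vector $u\in E$ of norm at most 1.

By Lemma 2(b), each query of stage $j'$ therefore has the form required by Theorem 3, with regularity constant $C_0\alpha\mu_{j'}(J)$. By (7), these constants sum over stages $1,\dots,j$ to at most

$$\frac{\theta_0\sqrt n}{400}\quad\text{if }J\ne\{j\},\qquad\qquad\frac{(\theta_0+\theta)\sqrt n}{400}\quad\text{if }J=\{j\}.$$

Apply Theorem 3 with $\vartheta=\theta_0$ or $\vartheta=\theta$, respectively. A union bound over the at most $2k$ intervals proves the claim.

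We now compare the two runs. Let $\tilde\psi_t$ be the truncated state just before query $t$, and let $\tilde O_t$ be the oracle applied to it. Let $\pi_t(V)$ be its probability on points that are not typical for the current stage. The map $\mathsf O$ is $C_0$-Lipschitz. By (i), (ii) and Lemma 2(a), the final states differ by at most

$$\sum_{t=1}^{kN}\|(O_f-\tilde O_t)\tilde\psi_t\|\le C_0\alpha\sum_{t=1}^{kN}\Big(e^{-\Omega(\ell^2)}+n^{O(1)}\sqrt{\pi_t(V)}\Big).$$

Since $\alpha kN\le n$, the claim and Jensen's inequality show that this is negligible in expectation, however small $\alpha$ is.

Finally, the truncated output is $k$-typical except with negligible probability. Such a point has $F\ge-2k\lambda$, by Lemma 2(a) if $\|x\|\le5$ and by $F\ge g_0$ otherwise. ∎

*Proof of Theorem 1.* Let $k$ be the largest power of two not exceeding $\min\{\sqrt n,\epsilon^{-4/3}\}/\ell^4$. Then $k\ge\ell^2$, because $\epsilon\le\ell^{-5}$. Set $\alpha=\epsilon/(k\lambda)$ and $f=\frac12+\alpha F$.

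The Lipschitz constant of $f$ is at most $\alpha\Lambda=640\,\epsilon k^{3/4}\ell^2\le640/\ell\le1/4$. Also $|f(0)-\frac12|\le\epsilon$, so $f$ maps $\mathcal B$ into $[0,1]$. By Lemma 1, every $\epsilon$-minimizer on $\mathcal B$ has $F\le-2.5k\lambda$. Proposition 1 applies with $f_{\rm out}=\frac12+\alpha g_0$. Its query bound is

$$\frac Q\epsilon=\Omega\Big(\frac{n\min\{n^{1/4},\ \epsilon^{-2/3}\}}{\epsilon\,\ell^4}\Big).\qquad∎$$

## 4 Quantum Lower Bound for Zeroth-Order Stochastic Convex Bandits

The guess $x_t$ is the output of an algorithm with $t$ queries. To gain a factor $\log T$, we need one distribution that is hard at many accuracies at once. We obtain it by placing a small independent copy of $F$ near $x^*$, and repeating.

*Proof of Theorem 2.* For the second statement, apply Theorem 1 with $\epsilon=c\,\ell^{-4}\min\{(n/T)^{3/5},\ n^{5/4}/T\}$. This is at most $\ell^{-5}$, and the resulting query bound is at least $T$. So every guess has expected error at least $\epsilon/2$.

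For the first statement, let $k$ be the largest power of two not exceeding $\sqrt n/\ell^4$, so that $Q=\Theta(n^{5/4}/\ell^4)$. Set

$$\omega=k\lambda/\Lambda\ge n^{-3/8},\qquad\zeta=\omega/20,\qquad\gamma=\omega\zeta/4\ge1/n,\qquad M=\lfloor\log_nT\rfloor-2 .$$

Take independent frames $V_0,\dots,V_M$. Let $G_m$ and $x_m^*$ be the function $F/\Lambda$ and the point $x^*$ built from $V_m$. Define $f_M=G_M$ and

$$f_m(y)=\max\Big\{G_m(y),\ -3\omega+\gamma f_{m+1}\Big(\frac{y-x_m^*}\zeta\Big)\Big\}.\tag{8}$$

By Lemma 1 and downward induction, $f_m$ is convex and 1-Lipschitz, with $f_m\ge-2$ and $f_m(0)\le0$. In particular, the second entry of (8) is at most $-3\omega+\frac\omega4(\|y\|+1)$. We record two consequences.

1. $f_m=G_m$ wherever $G_m\ge-2\omega$. Indeed, the second entry is at most $-2\omega$ when $\|y\|\le3$, and at most $\|y\|-2\le G_m(y)$ otherwise.
2. If $\|y-x_m^*\|\le5\zeta$, the second entry attains the maximum, because $G_m(y)\le-3.25\omega\le-3\omega-2\gamma$. Hence $f_m(x_m^*)\le-3\omega$, and this also holds for $m=M$.

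The hard instance is $f(x)=\frac12+\frac14f_0(2x)$. It is 1-Lipschitz and maps $\mathcal B$ into $[0,1]$. Introduce coordinates $y_0=2x$ and $y_{m+1}=(y_m-x_m^*)/\zeta$. Unrolling (8) gives constants $\bar f_m$ such that

$$f(x)\ge\bar f_m+\tfrac14\gamma^mf_m(y_m).\tag{9}$$

If $\|y_m\|\le5$, then all earlier coordinates have norm at most 2, and item 2 gives equality in (9). In particular, the point with $y_m=x_m^*$ lies in $\mathcal B$. Comparing with this point, any $x$ with $G_m(y_m)\ge-2\omega$ has error at least $\epsilon_m:=\omega\gamma^m/4$.

Now fix $m$ and condition on $V_0,\dots,V_{m-1}$, so that $x\mapsto y_m$ is a fixed relabeling of the query register. We apply Proposition 1 in the variable $y_m$, with $\alpha=\gamma^m/(4\Lambda)$, so that $\alpha k\lambda=\epsilon_m$.

- Condition (i) follows from equality in (9), item 1, and the bound $|f_m-G_m|\le7$ on $\|y_m\|\le5$.
- For (ii), item 1 and Lemma 1 put $f_m(y_m)$ within $e^{-\lambda}/\Lambda$ of $\|y_m\|-2$ when $\|y_m\|>5$. For each $x$, the value $f(x)$ is a fixed $(\gamma^m/4)$-Lipschitz function of the number $f_m(y_m)$. Substituting $\|y_m\|-2$ for that number defines $f_{\rm out}$.

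So every guess made by time $T_m:=Q/\epsilon_m$ has expected error at least $\epsilon_m/2$. We have $T_m\le n^{m+2}\le T$. The intervals $(T_m/2,T_m]$ are disjoint, and each contains at least $T_m/3$ rounds. Averaged over the frames, the regret is therefore at least

$$(M+1)\frac Q6\ge\frac Q{18}\log_nT=\Omega\Big(\frac{n^{5/4}\log T}{\ell^5}\Big).\qquad∎$$

---

**Roadmap.** Appendix A proves Theorem 3, Appendix B proves Lemma 1, and Appendix C constructs the truncations of Lemma 2.

## A Learning One Hidden Vector

We first treat a Gaussian vector and then pass to the sphere. The circuit is defined for every $v\in E$. Let $\psi(Z)$ be its final state for $v=Z/\sqrt d$, where $Z$ is a standard Gaussian in $E$. Put $q=\lceil\vartheta\sqrt n/200\rceil$, so that $q\ge\ell^2$ and $q\ge\sum_t\mu_t$.

**Derivatives.** At any point of the circuit, let $B_a$ be the supremum over $Z$ of the Hilbert–Schmidt norm of the $a$-th derivative tensor of the state. Initially $B_0=1$ and $B_a=0$ for $a\ge1$. Unitaries independent of $v$ preserve each $B_a$.

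On the block $x$, the $b$-th derivative of query $t$ is $U_{t,x}^{(b)}\otimes(\sqrt{n/d}\,u_{t,x})^{\otimes b}$. For $b\ge1$, Cauchy's estimate gives $\|U_{t,x}^{(b)}\|\le(b-1)!\,\mu_t$ on the real line. By the Leibniz rule and orthogonality of the blocks, the new value of $B_a$ is at most

$$B_a+\mu_t\sum_{b=1}^a\binom ab2^{b/2}(b-1)!\,B_{a-b}.$$

So the query multiplies $\sum_aB_a/(4^aa!)$ by at most $1+\mu_t\sum_{b\ge1}(\sqrt2/4)^b\le1+\mu_t$. At the end of the circuit,

$$B_q\le q!\,4^qe^q\le(11q)^q .$$

**Low degree.** Expand $\psi=\sum_a\psi_a$ by Hermite degree, and write $\|\cdot\|_2$ for the Gaussian $L^2$ norm. Then

$$\mathbb E\|\nabla^q\psi\|^2=\sum_aa(a-1)\cdots(a-q+1)\,\|\psi_a\|_2^2 .$$

For $a>D:=500q^2$, the coefficient is at least $(22q)^{2q}$. Hence $\|\psi_{>D}\|_2\le2^{-q}$.

Let $X$ multiply the block $x$ by $\langle Z,u_x\rangle$. The Hermite recurrence, applied in each block along $u_x$, gives $\|X\varphi\|_2\le2\sqrt{a+1}\,\|\varphi\|_2$ for every polynomial $\varphi$ of degree at most $a$. Thus

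$$\|X^q\psi_{\le D}\|_2\le\big(2\sqrt{D+q}\big)^q\le(45q)^q .$$

The part of $\psi_{\le D}$ on $|X|>90q$ therefore has norm at most $2^{-q}$. Adding $\psi_{>D}$, we get

$$\Pr\big[|\langle Z,u_x\rangle|>90q\big]\le4^{1-q}.\tag{10}$$

**The sphere.** The event $\sqrt d\le\|Z\|\le\sqrt d+2^{-\ell^2}$ has probability $\Omega(2^{-\ell^2})$. Condition on it. The event in (10) still has negligible probability, and $v=Z/\|Z\|$ is uniform on the sphere.

The map $\psi$ is Lipschitz with constant $\sqrt2\sum_t\mu_t\le\sqrt n$. So $\psi(Z)$ is negligibly close to the true state $\psi(\sqrt d\,v)$. Finally, $|\langle v,u_x\rangle|>\vartheta$ implies $|\langle Z,u_x\rangle|>\vartheta\sqrt{n/2}\ge90q$. This proves Theorem 3. ∎

## B Basic Properties of the Hard Function

**Convexity.** By (4), $W_i$ is the perspective of a convex function, so it is jointly convex. Prékopa's theorem makes each $h_i$ convex, and hence $F$ is convex.

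**The Lipschitz constant.** Let $w=\|x^\perp\|$, and let $y$ be the projection of $V^\top x/s+\xi$ onto $Y_i$. The gradient of $H_i$ at that point is $2y$. Therefore

$$\partial_sW_i=\frac18-\frac{w^2}{s^2}+\mathbb E\big[2\langle y,\xi\rangle-\|y\|^2\big]\le\frac18+\frac kn-\frac{w^2}{s^2}.$$

This is at most $-1/10$ for $s\le2w$. Let $\nu$ be the probability measure on $[s_0,\infty)$ with density proportional to the integrand in (6). Comparing the densities at $s$ and $s+w/2$ gives

$$\nu\{s\le3w/2\}\le e^{-Aw/20}.\tag{11}$$

Since $As_0=\Gamma$, it follows that $\mathbb E_\nu[w/s]\le\frac23+(w/s_0)e^{-Aw/20}\le1$. Now

$$\nabla h_i=2A(i+1)\,\mathbb E_\nu\big[x^\perp/s+V\,\mathbb Ey\big],$$

which has norm at most $4A\ell$. So every term of $F$ other than $g_0$ is $(\Lambda/2)$-Lipschitz, and $F$ is $\Lambda$-Lipschitz.

**Values.** The vector $V^\top x^*$ equals $\sqrt{b_i/k}\sum_Ie_I$, where $I$ runs over the $k/b_i$ dyadic intervals of length $b_i$. By (3), $\langle y,V^\top x^*\rangle\le\eta r_i/8$ for all $y\in Y_i$. Also

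$$H_i(c+\xi)\le2\max_{y\in Y_i}\langle y,c\rangle+\|\xi\|^2 .$$

So for $x\in\{0,x^*\}$ and $s\in[s_0,2s_0]$, we have $W_i(x,s)\le s/4+\eta r_i/4\le\eta r_i/2$. Hence $h_i(x)\le-\Gamma+\ln(1/s_0)\le-\Gamma+\ell$ at both points.

Every $g_a(x^*)$ is at most $-\Gamma$, and $F$ has at most $n$ terms. This gives $F(x^*)\le-\Gamma+2\ell\le-3.5k\lambda$. At the origin every term is at most $g_1(0)=-\lambda$, so $-\lambda\le F(0)\le0$.

For $\|x\|\ge5$, each term other than $g_0$ is at most $\Lambda\|x\|/2\le g_0(x)-\Lambda/2$. Thus $F(x)-g_0(x)\le ne^{-\Lambda/2}\le e^{-\lambda}$. This proves Lemma 1. ∎

## C Truncating the Hard Function

### C.1 Definition of the truncation

Fix $j$, and let

$$S_j=\{c\in\mathbb R^k:\ |c_j|\le2\theta,\ \ |\langle c,e_J\rangle|\le2\theta_0\text{ for all }J\in\mathcal D_j\text{ other than }\{j\}\}.$$

Let $I_i(j)$ be the dyadic interval of length $b_i$ containing $j$. For $J\in\mathcal D_j$, define

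$$\kappa_{i,j}(J)=\begin{cases}8\theta&\text{if }J=\{j\}\text{ and }\tau_i\le2\theta,\\8\theta_0&\text{if }J\ne\{j\}\text{ and }J\subseteq I_i(j),\\0&\text{otherwise.}\end{cases}$$

We claim that

$$|\langle\nabla\Delta_i(c),e_J\rangle|\le\kappa_{i,j}(J)\qquad\text{for all }c\in S_j,\ J\in\mathcal D_j.\tag{12}$$

We have $\nabla\Delta_i(c)=2(c-y)$, where $y$ is the projection of $c$ onto $Y_i$. The set $Y_i$ is a product over the dyadic blocks of length $b_i$. There are three cases.

- Suppose $J\ne\{j\}$ and $J\not\subseteq I_i(j)$. Then $J$ meets only blocks lying entirely after $j$. On these blocks $c$ already satisfies the constraints, since $\tau_i\ge2\theta_0$. So $y=c$ there.
- Suppose $J\ne\{j\}$ and $J\subseteq I_i(j)$. Then $b_i>1$, so $\tau_i=2\theta_0$. Both $|\langle c,e_J\rangle|$ and $|\langle y,e_J\rangle|$ are at most $2\theta_0$.
- Suppose $J=\{j\}$. If $\tau_i\le2\theta$, then $|c_j|,|y_j|\le2\theta$. Otherwise $b_i=1$ by (3), and $y_j=c_j$.

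Next we extend $\Delta_i$ from $S_j$ by McShane's formula, preserving (12). For $u$ supported on $\{j,\dots,k\}$, define the seminorm

$$|u|_{i,j}=\max\big\{\langle g,u\rangle:\ g\in\mathbb R^{\{j,\dots,k\}},\ |\langle g,e_J\rangle|\le\kappa_{i,j}(J)\text{ for all }J\in\mathcal D_j\big\}.$$

Set

$$\tilde\Delta_{i,j}(c)=\min\big\{\Delta_i(c')+|c-c'|_{i,j}:\ c'\in S_j,\ c'_a=c_a\text{ for all }a<j\big\}.$$

By (12) and convexity of $S_j$, we have $\tilde\Delta_{i,j}=\Delta_i$ on $S_j$. By the triangle inequality, $\tilde\Delta_{i,j}$ is $\kappa_{i,j}(J)$-Lipschitz in direction $e_J$ on all of $\mathbb R^k$. Taking $c'_a=0$ for $a\ge j$ shows that $0\le\tilde\Delta_{i,j}(c)\le\|c\|^2+\|c\|$.

Let $\|x\|\le5$ and write $\rho=\rho_j(x)$. Define $\tilde h_{i,j}(x)$ by (5) and (6), with $\tilde\Delta_{i,j}$ in place of $\Delta_i$ and with $s$ restricted to $[\max\{s_0,\rho\},n]$. The truncation is

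$$F_j(x)=\ln\Big(\sum_{a=0}^{j-1}e^{g_a(x)}+\mathbf 1[\rho\le\delta]\,e^{g_j(x)}+\sum_{i:\ r_i\ge\rho}e^{\tilde h_{i,j}(x)}\Big).$$

### C.2 Proof of Lemma 2(a)

All exponents in the definition of $F_j$ are polynomially bounded, and so is $F$ by Lemma 1. Hence $|F-F_j|\le n^{O(1)}$.

Now let $x$ be $j$-typical. Then $w=\|x^\perp\|$ satisfies $w^2\ge\rho^2(1-\theta^2-k\theta_0^2)\ge\rho^2/2$. By (4),

$$W_p(x,s)\ge\dots\ge W_0(x,s)\ge\frac s8+\frac{w^2}s\ge\max\Big\{\frac s8,\frac\rho2\Big\}.\tag{13}$$

**The retained walls change negligibly.** The range $s_0\le s<\rho$ is nonempty only if $\rho>s_0$. In that case $s_0<\rho\le3w/2$, so (11) bounds its $\nu$-mass by $e^{-\Gamma/30}$. The range $s>n$ also has negligible mass, because $W_i\ge s/8$ there, whereas (5) gives $W_i\le7$ for $s\in[5,6]$.

For the remaining values of $s$, typicality gives $V^\top x/s+\xi\in S_j$ unless $|\langle\xi,e_J\rangle|>\theta_0$ for some dyadic $J$. That event has probability at most $4ke^{-\ell^6/2}$. Both $\Delta_i$ and $\tilde\Delta_{i,j}$ have polynomially bounded second moments at this random point. By Cauchy–Schwarz, their expectations differ negligibly. So $|h_i(x)-\tilde h_{i,j}(x)|$ is negligible.

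**Each dropped term is at most $F(x)-\lambda/2$.**

- If $r_i<\rho$, then $i<p$, and (13) gives
$$(i+2)(W_{i+1}-\eta r_{i+1})-(i+1)(W_i-\eta r_i)\ge\frac\rho2-(i+3)\eta r_i\ge\frac\delta4 .$$
Hence $h_{i+1}\ge h_i+A\delta/4\ge h_i+\lambda$.
- If $\rho\le\delta$ and $a>j$, then (2) gives $g_a\le g_j+2\beta\theta\delta-\lambda=g_j-\lambda/2$.
- If $\rho>\delta$ and $a\ge j$, then $g_a\le\beta\theta\rho=\lambda\rho/(4\delta)$. By (13), $W_0\ge s/16+\rho/4$, so
$$h_0\ge A(\rho/4-\eta\delta)+\ln(A/16)\ge\lambda\rho/\delta\ge g_a+\lambda/2 .$$

There are at most $n$ terms, so $|F(x)-F_j(x)|$ is negligible. Finally, if $\rho\le\delta$ then $F\ge g_j\ge-\lambda/4-k\lambda$, and otherwise $F\ge h_0\ge0$. ∎

### C.3 Proof of Lemma 2(b)

Since $J$ contains no index below $j$, the vectors $v_1,\dots,v_{j-1}$ are columns of $V'$. So $\rho$, the list of retained terms, and the range of integration do not depend on $v_J$. By (5), $F_j(x)$ depends on $v_J$ only through

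$$V^\top x=V'^\top x+\frac{\rho z}{\sqrt n}\,e_J .$$

Substituting this expression defines $\Phi(z)$ for all real $z$. If $\rho=0$ then $\Phi$ is constant, so assume $\rho>0$.

Consider a retained wall, so that $\rho\le r_i$ and $\rho\le s$. The part of its exponent that depends on $z$ is

$$A(i+1)\,s\;\mathbb E\,\tilde\Delta_{i,j}\Big(\frac{V'^\top x}s+\frac{\rho z}{s\sqrt n}\,e_J+\xi\Big).$$

Separate the component of $\xi$ along $e_J$. This exhibits the expression as the convolution of a Gaussian of standard deviation $s/\rho\ge1$ with a function of $z$ whose Lipschitz constant is at most

$$L_{i,j}(J):=A\ell\,r_i\,\kappa_{i,j}(J)/\sqrt n .$$

If $\kappa_{i,j}(J)\ne0$, then $\tau_i\le2\theta$, and so $r_i\le16\theta\sqrt k/\eta$. Using $A\ell^2\theta^2\sqrt k=40\beta\delta/\ell$, we obtain

$$4L_{i,j}(J)=O\Big(\frac{\beta\delta}{\ell\sqrt n}\Big),\qquad\text{and hence}\qquad4L_{i,j}(J)\le\frac{\beta\delta}{\sqrt n}=\frac\lambda{4\theta\sqrt n}\le\frac12 .$$

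By both parts of Fact 2.1, $\tilde h_{i,j}$ is $4L_{i,j}(J)$-regular in $z$.

The only other term that can depend on $z$ is $g_j$, and only when $J=\{j\}$. It is retained only if $\rho\le\delta$, so its slope is at most $\beta\delta/\sqrt n$. By Fact 2.1(b), we may take

$$\mu_j(\{j\})=\frac\lambda{2\theta\sqrt n},\qquad\mu_j(J)=8\max_iL_{i,j}(J)\quad\text{for }J\ne\{j\}.$$

It remains to sum over $j<\min J$. Wall $i$ contributes only if $b_i>1$ and $j$ lies in the block of length $b_i$ that contains $J$. This happens for at most $b_i$ values of $j$. By (3), (2) and $\sum_i1/r_i\le2/\delta$,

$$\sum_{j<\min J}\mu_j(J)\le\sum_{i:\,b_i>1}b_i\,\frac{64A\ell r_i\theta_0}{\sqrt n}=O\Big(\frac{A\ell^3k\,\theta_0^3}{\delta\sqrt n}\Big)=O\big((k\theta_0)^2\big)\,\frac{\lambda\theta_0}{\theta^2\sqrt n}.$$

Since $k\theta_0\le1/\ell$, this proves (7). ∎
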